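# Boolean Optimization Polytopes as Faces of Cut Polytopes: Seven Edges per Binary Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a Boolean optimization problem with $n$ basic variables and $m$ binary operators. Buchheim and Rinaldi proved that its polytope is isomorphic to a face of the cut polytope of a graph with at most $n+4m$ edges, provided that no exclusive disjunction or equivalence occurs. Without this assumption, they obtained a projection of a face and $n+12m$ edges. We show that the polytope is isomorphic to a face for all binary operators, and that $n+7m$ edges suffice. The constant 7 is best possible, over all graphs and all affine isomorphisms.

If every objective term is a conjunction or a disjunction of literals, as in polynomial zero-one optimization and Max-SAT, then $n+3m$ edges suffice. We also show that the face property cannot be extended to any operator that depends on three or more arguments.

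*Key words:* Boolean optimization, cut polytope, exclusive disjunction, quadratization, lower bound

*AMS subject classifications:* 90C57, 52B12, 90C09

## 1. Introduction

A nonlinear Boolean objective function can be linearized by introducing one variable for each subformula. If the resulting polytope $P$ is a face of a cut polytope, then all its valid inequalities come from the maximum cut problem, and so do separation algorithms. The cost of this reduction is measured by the number of edges of the graph, which is the dimension of its cut polytope.

In this paper, we determine for which operators such a reduction always exists and how many edges per operator it needs in the worst case. We first give a construction for arbitrary binary operators. It spends three, four or seven edges on an operator, depending on its type and on how its value is used. The idea is to weight quadratic penalty functions so that many edges receive coefficient zero and can be deleted.

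The larger part of the paper shows that the constant 7 cannot be lowered. Here nothing is assumed about the graph or the isomorphism, so the local structure of the graph has to be recovered from the geometry of $P$. Finally, we show that the reduction fails for every operator depending on more than two arguments.

The closest earlier result is due to Buchheim and Rinaldi [4], who extended the quadratic case of De Simone [5] and their own work on polynomials [3]. Their Theorem 4.2 gives a face and $n+4m$ edges in the absence of exclusive disjunctions and equivalences. Their Corollary 4.3 gives a projection of a face and $n+12m$ edges in general. Being a face is a much more restrictive property than being a projection of a face; see Maksimenko [7].

The penalty functions we use are known. Penalties for products go back to Rosenberg [8]. Penalties for exclusive disjunctions with one auxiliary variable are standard for Ising models [2]. Whitfield, Faccin and Biamonte [9] describe parameterized families of both kinds and their sign symmetries, and some local fields cancel in their half adder example. Once one notices that the auxiliary variables are affine functions on $P$, simply adding up these penalties yields a face and $n+8m$ edges. Our contributions are the systematic cancellation, the matching lower bound, and the result on higher arity.

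## 2. The Problem

We use the model of [4]. An instance consists of a set $I$ of $n$ *inputs* (basic variables) and an ordered set $M$ of $m$ *gates*, one for each non-basic subformula of the objective terms. A gate $s$ has two distinct operands $l(s)$ and $r(s)$, which are inputs or earlier gates. Its operator $\circ_s$ depends on both arguments; as in [4], constant and unary operations are eliminated beforehand. The polytope of the instance is

$$P=\operatorname{conv}\{x\in\{0,1\}^{I\cup M}\mid x_s=x_{l(s)}\circ_s x_{r(s)}\text{ for all }s\in M\}.$$

All isomorphisms in this paper are affine.

A *literal* of $x_s$ is $x_s$ or $1-x_s$. Exclusive disjunctions and equivalences are called *parity gates*. All other gates are *conjunctive*: their equation can be written uniquely as $u=\alpha\beta$, with literals $u,\alpha,\beta$ of $x_s,x_{l(s)},x_{r(s)}$. We call $u$ the *head* and $\alpha,\beta$ the *factors*.

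A conjunctive gate $s$ is *aligned* if every gate with operand $s$ is conjunctive and has the head of $s$ as a factor. We write $m=m_1+m_2+m_3$, where $m_1$ counts the aligned gates, $m_2$ the other conjunctive gates, and $m_3$ the parity gates.

**Example 2.1.** In a nested conjunction of input literals, every gate $s$ has head $x_s$ and passes on the factor $x_s$. In a nested disjunction, the same holds with $1-x_s$. If all objective terms have one of these forms, then $m=m_1$.

For each gate, the feasible solutions satisfy an identity

$$x_s=\gamma_0+\gamma_1x_{l(s)}+\gamma_2x_{r(s)}+\gamma_3\,(x_{l(s)}\oplus x_{r(s)}),\qquad \gamma_3\neq0. \tag{1}$$

This follows from $\alpha\beta=\frac12(\alpha+\beta-\alpha\oplus\beta)$; see also [4, Table 3]. Hence every real function of the two operands is an affine function of $x_{l(s)},x_{r(s)},x_s$.

## 3. Cuts and Cut Polytopes

Let $G=(V,E)$ be a graph. For $S\subseteq V$, the *cut* $\delta(S)$ consists of the edges with exactly one end in $S$. Its *shores* are $S$ and $V\setminus S$. The cut polytope $\mathcal C(G)$ is the convex hull of the incidence vectors $\chi(X)$ of all cuts $X$.

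Gluing the components of $G$ at one node does not change $\mathcal C(G)$. So we always assume that $G$ is connected, and then a cut determines its shores.

The symmetric difference of two cuts is a cut. For a fixed cut $Y$, the map $X\mapsto X\triangle Y$ induces an automorphism of $\mathcal C(G)$, called *switching* [1]. If $X$ is a cut and $\Delta,\Delta'$ are disjoint cuts, then

$$\chi(X)+\chi(X\triangle\Delta\triangle\Delta')=\chi(X\triangle\Delta)+\chi(X\triangle\Delta'). \tag{2}$$

A face containing both vectors on one side of (2) also contains both vectors on the other side.

## 4. Reduction to Maximum Cut

### 4.1. Penalty Functions

A quadratic function of binary variables can be written as

$$Q=\lambda_0+\sum_v\lambda_vx_v+\sum_{\{u,v\}}\lambda_{uv}(x_u\oplus x_v), \tag{3}$$

where $\lambda_{uv}\neq0$ only if the product $x_ux_v$ occurs in $Q$. We call $\lambda_v$ the *slope* of $Q$ in $x_v$, and $-\lambda_v$ its slope in $1-x_v$. The slope $\lambda_v$ equals the average of $Q$ over $x_v=1$ minus its average over $x_v=0$.

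For $0<\theta<1$, define

$$\begin{aligned}
A_\theta(\alpha,\beta,u)&=2\theta\,u(1-\alpha)+2(1-\theta)\,u(1-\beta)+(\alpha-u)(\beta-u),\\
B_\theta(\alpha,\beta,u,d)&=(\alpha+\beta-u-2d)^2+2\theta A_{1/2}(\alpha,\beta,d).
\end{aligned}$$

**Lemma 4.1.** *Both functions are nonnegative on binary arguments.*

*(a) $A_\theta$ vanishes exactly if $u=\alpha\beta$. Its slopes in $\alpha,\beta,u$ are $-\theta,\ \theta-1,\ 1$.*

*(b) $B_\theta$ vanishes exactly if $u=\alpha\oplus\beta$ and $d=\alpha\beta$. Its slopes in $\alpha,\beta,u$ are $-1-\theta,\ -1-\theta,\ 1$.*

*Proof:* The three summands of $A_\theta$ are nonnegative. They exclude $u>\alpha$, $u>\beta$, and $\alpha=\beta\neq u$, respectively. The last one is invariant under complementing all variables, so its slopes are zero. The function $u(1-\alpha)$ has slope $\frac12$ in $u$ and $-\frac12$ in $\alpha$. This gives (a).

The square in $B_\theta$ vanishes exactly if $\alpha+\beta=u+2d$. Its slopes in $\alpha,\beta,u$ are $-1,-1,1$. Together with (a), this gives (b). □

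### 4.2. General Case

**Theorem 4.2.** *For arbitrary binary operators, $P$ is isomorphic to a face of the cut polytope of a graph with at most*

$$n+3m_1+4m_2+7m_3\ \le\ n+7m$$

*edges.*

*Proof:* Call a gate *inner* if it is an operand of some gate. Call it *silent* if it is an operand of an inner gate and is itself either aligned or a parity gate. For each inner parity gate $s$, introduce an auxiliary variable $d_s$.

We build a function $Q$, starting from zero and treating the inner gates from last to first. For a conjunctive gate with equation $u=\alpha\beta$, we add $\kappa A_\theta(\alpha,\beta,u)$. For a parity gate $s$, we write its equation in literals as $u=\alpha\oplus\beta$ and add $\kappa B_\theta(\alpha,\beta,u,d_s)$. In this case either literal of $x_s$ may serve as $u$.

Once the literals and $\kappa>0$ are fixed, we choose $\theta$ so that the new sum has nonzero slope in both operands. By Lemma 4.1, this excludes at most two values of $\theta$.

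It remains to fix $\kappa$ and $u$. If $s$ is not silent, take $\kappa=1$ and any admissible $u$. If $s$ is silent, the current slope $\tau$ in $x_s$ is nonzero, by the choice of $\theta$ at the most recently treated gate with operand $s$. There are two cases.

- If $s$ is aligned, its head $u$ has so far occurred only as a factor. Hence the current slope in $u$ is negative.
- If $s$ is a parity gate, we choose $u$ so that the current slope in $u$ is negative.

In both cases, $\kappa=|\tau|$ makes the slope in $x_s$ zero. No later step involves $x_s$. Thus the final function $Q$ has slope zero in all silent gates. It is nonnegative, and it vanishes exactly if all inner gates and auxiliary variables have their correct values.

The nodes of $G$ are a root $z$, the inputs, the inner gates, and the auxiliary variables. The edges, each taken once, are:

1. $zi$ for every input $i$;
2. $l(s)r(s)$ for every gate $s$;
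3. $sl(s)$ and $sr(s)$ for every inner gate $s$;
4. the edges from $d_s$ to $z,l(s),r(s),s$ for every inner parity gate $s$;
5. $zs$ for every inner gate $s$ that is not silent.

This graph is connected. Its cuts correspond to the binary node assignments with $x_z=0$, and the coordinate of an edge $uv$ is $x_u\oplus x_v$. Every nonconstant term of (3) with nonzero coefficient belongs to an edge. So $Q\ge0$ is a valid linear inequality for $\mathcal C(G)$. It defines a face $F$ with one vertex for each assignment of the inputs.

On these vertices, each edge coordinate is an input or a function of the two operands of one gate. By (1), it is an affine function of the corresponding vertex of $P$. Conversely, (1) expresses all coordinates of $P$, in order, as affine functions of the edges in items 1 and 2. The two affine maps are mutually inverse on vertices, so $P\cong F$.

For the count, charge the edges in items 2–4 to $s$. Charge an edge $zs$ of item 5 to $s$ if $s$ is conjunctive and not aligned. Otherwise $s$ is an operand of a non-inner gate, and we charge $zs$ to that gate. A non-inner gate receives at most three edges. An inner gate receives at most three, four or seven, according to its type. □

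**Example 4.1.** For the monomial $x_1x_2x_3x_4$, the inner gates are $x_s=x_1x_2$ and $x_t=x_sx_3$. The function

$$Q=A_{1/2}(x_s,x_3,x_t)+\tfrac12A_{1/2}(x_1,x_2,x_s)$$

has slope zero in $x_s$, so the edge $zs$ is not needed.

By Example 2.1, the bound $n+4m$ of [4] also improves in its two main applications.

**Corollary 4.3.** *If every objective term is a conjunction or a disjunction of input literals, then $P$ is isomorphic to a face of the cut polytope of a graph with at most $n+3m$ edges.*

## 5. Optimality of the Reduction

**Theorem 5.1.** *Let $D\ge2$ and $k\ge5$. There is an instance with $n=k^D+Dk^{D-1}$ inputs and $m=Dk^D$ gates, all exclusive disjunctions, with the following property. If $P$ is isomorphic to a face of $\mathcal C(G)$, then $G$ has at least $7(1-4/k)^Dm$ edges.*

The proof has three steps. We first show that the nodes of $G$, like its edges, correspond to two-valued affine functions on $P$. We then classify these functions. Finally, we charge seven edges to each gate away from the boundary of the instance.

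### 5.1. The Instances

In this section, truth values are $\pm1$, so exclusive disjunction is multiplication. The *points* are the elements of $\{1,\dots,k\}^D$, and the *lines* are the axis-parallel lines of this grid. Two lines share at most one point. A point outside a line is collinear with at most one point of that line.

There is an input $w_p$ for each point $p$ and an input $c_{\ell,0}$ for each line $\ell$. If $p_1,\dots,p_k$ are the points of $\ell$ in order, the gates are

$$c_{\ell,i}=c_{\ell,i-1}\,w_{p_i},\qquad i=1,\dots,k.$$

A *variable* is any $w_p$ or $c_{\ell,i}$, viewed as a monomial on $\Omega=\{\pm1\}^I$. Let $L$ be the real span of $1$ and the variables.

We identify a gate with its triple $\{c_{\ell,i-1},w_{p_i},c_{\ell,i}\}$ and say that it lies *on* $\ell$ and *at* $p_i$. Two distinct gates meet exactly if they lie at the same point or are consecutive on a line. They then share exactly one variable. It follows that three pairwise meeting gates lie at one point.

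Let $I_\ell=\{c_{\ell,0}\}\cup\{w_p\mid p\in\ell\}$. Two distinct inputs are *linked* if they lie in a common $I_\ell$. Any set of pairwise linked inputs is contained in one $I_\ell$.

A *flip* is a set $\pi$ of inputs, and $x^\pi$ arises from $x\in\Omega$ by reversing these inputs. Single inputs are regarded as flips, and $\pi+\pi'$ denotes symmetric difference. A flip *changes* a monomial if it reverses its sign.

A flip contained in $I_\ell$ is determined by which of $c_{\ell,0},\dots,c_{\ell,k}$ it changes. Let $\mu_{\ell,i}$ be the one that changes only $c_{\ell,i}$ among them. Explicitly,

$$\mu_{\ell,0}=\{c_{\ell,0},w_{p_1}\},\qquad \mu_{\ell,i}=\{w_{p_i},w_{p_{i+1}}\}\ \ (0<i<k),\qquad \mu_{\ell,k}=\{w_{p_k}\}.$$

Two flips are *separated* if no variable is changed by both. Linked inputs are not separated, since both change some $c_{\ell,k}$. Nonempty separated flips $\pi,\pi'$ are *independent* if every flip that changes only variables changed by $\pi$ or $\pi'$ is one of $\emptyset,\pi,\pi',\pi+\pi'$. Such a flip is always contained in $\pi\cup\pi'$, because inputs are variables. Hence the following pairs are independent:

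$$\text{two distinct unlinked inputs;}\qquad \mu_{\ell,i}\text{ and }\mu_{\ell,j}\text{ with }|i-j|\ge2. \tag{4}$$

### 5.2. From Edges to Nodes

Fix an isomorphism between $P$ and a face $F$ of $\mathcal C(G)$. For $x\in\Omega$, put $\varphi_e(x)=-1$ if the edge $e$ lies in the cut corresponding to $x$, and $\varphi_e(x)=1$ otherwise. Then $\varphi_e\in L$. The set

$$\Delta_\pi(x)=\{e\in E\mid\varphi_e(x^\pi)\ne\varphi_e(x)\}$$

is a cut, and it is nonempty for $\pi\neq\emptyset$. By the *ends* of a cut we mean the ends of its edges.

**Lemma 5.2.** *Let $x\in\Omega$ and let $\pi,\pi'$ be flips.*

*(a) The cuts $\Delta_\pi(x)$ and $\Delta_{\pi'}(x)$ are disjoint if and only if $\pi,\pi'$ are separated. In this case $\Delta_\pi(x^{\pi'})=\Delta_\pi(x)$.*

*(b) If $\pi,\pi'$ are independent, there are disjoint node sets $S,S'$, with no edge between them, such that $\Delta_\pi(x)=\delta(S)$ and $\Delta_{\pi'}(x)=\delta(S')$. In particular, all ends of either cut lie in one shore of the other.*

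*Proof:* (a) If the cuts are disjoint, (2) yields $x'\in\Omega$ with

$$s(x)+s(x')=s(x^\pi)+s(x^{\pi'})$$

for every variable $s$. As $s$ takes values $\pm1$, it cannot be changed by both flips. Conversely, for separated flips this identity holds with $x'=x^{\pi+\pi'}$. It then holds for every $\varphi_e$, which gives both remaining assertions.

(b) By (a), the union $U$ of the two cuts is $\Delta_{\pi+\pi'}(x)$. Let $\Delta\subseteq U$ be a cut. Applying (2) to $\Delta$ and $U\setminus\Delta$ gives flips $\rho,\rho'$ with $\Delta=\Delta_\rho(x)$ and

$$s(x)+s(x^{\pi+\pi'})=s(x^\rho)+s(x^{\rho'})$$

for all variables $s$. So $\rho$ changes only variables changed by $\pi+\pi'$. By independence, $U$ contains exactly four cuts.

Hence $G-U$ has three components, and the three nonempty cuts in $U$ are the cuts defined by these components. Two of the components therefore serve as $S$ and $S'$. No edge joins them, by (a). □

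**Lemma 5.3.** *There are $\pm1$-valued functions $\sigma_v\in L$, $v\in V$, such that $\varphi_{uv}=\sigma_u\sigma_v$ for every edge $uv$.*

*Proof:* For an input $y$, let $N_y$ be the set of inputs that are different from $y$ and not linked to it. We first check that $N_y$ is connected by links.

Choose a point $p$ such that either $y=w_p$, or $y=c_{\ell,0}$ and $p\in\ell$. The inputs $w_q$ for which $q$ differs from $p$ in all coordinates form a connected subset of $N_y$. Any other $w_q\in N_y$ reaches this subset within $N_y$ by altering, one at a time, the coordinates in which $q$ agrees with $p$. If $c_{\lambda,0}\in N_y$, then $w_q\in N_y$ for all but at most one point $q$ of $\lambda$. So $N_y$ is connected.

For $y'\in N_y$, all ends of $\Delta_{y'}(x)$ lie in one shore of $\Delta_y(x)$, by Lemma 5.2(b). Linked members of $N_y$ give the same shore, because their cuts intersect by Lemma 5.2(a). Hence one shore serves for all of $N_y$. Let $S_y(x)$ be the other shore. Lemma 5.2(a) gives $S_y(x^y)=S_y(x)$.

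For distinct inputs $y,y'$, the set

$$S_y(x)\,\triangle\,S_{y'}(x^y)\,\triangle\,S_y(x^{y'})\,\triangle\,S_{y'}(x)$$

defines the empty cut, so it is $\emptyset$ or $V$. There are more than $2D$ lines, so some $h=c_{\lambda,0}$ lies in $N_y\cap N_{y'}$. The cut $\Delta_h$ is the same at $x$, $x^y$ and $x^{y'}$, and its ends lie in none of the four sets. Thus the displayed set is empty.

Choose node signs representing the cut of one element of $\Omega$. Extend them to all of $\Omega$ by the rule that passing from $x$ to $x^y$ reverses exactly the signs on $S_y(x)$. The rule is consistent around every square of the cube $\Omega$, and hence around every closed walk. It defines functions $\sigma_v$ with $\varphi_{uv}=\sigma_u\sigma_v$. It remains to show that $\sigma_v\in L$.

For any flip $\pi$, put

$$S_\pi(x)=\{v\mid\sigma_v(x^\pi)\neq\sigma_v(x)\}.$$

This is a shore of $\Delta_\pi(x)$. We claim that $S_\pi(x)\cap S_{\pi'}(x)=\emptyset$ for the pairs in (4). By Lemma 5.2(b) and symmetry, it suffices to show that $S_\pi(x)$ contains no end of $\Delta_{\pi'}(x)$.

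For two unlinked inputs, this holds by definition. Now let $\pi=\mu_{\ell,i}$ and $\pi'=\mu_{\ell,j}$. Choose $w_p\in\pi'$ and a line $\lambda\ne\ell$ through $p$, and put $h=c_{\lambda,0}$. Then $h\in N_y$ for each $y\in\pi$. Flipping the members of $\pi$ one at a time shows that $S_\pi(x)$ contains no end of $\Delta_h(x)$. Both $h$ and $\pi'$ change $c_{\lambda,k}$, so $\Delta_h(x)$ intersects $\Delta_{\pi'}(x)$. Since the ends of $\Delta_{\pi'}(x)$ lie in one shore of $\Delta_\pi(x)$, they all lie outside $S_\pi(x)$. This proves the claim.

The claim holds for every $x$. So on each square $x,x^\pi,x^{\pi'},x^{\pi+\pi'}$, the function $\sigma_v$ depends on at most one of the two flips, and

$$\sigma_v(x)-\sigma_v(x^\pi)-\sigma_v(x^{\pi'})+\sigma_v(x^{\pi+\pi'})=0.$$

Therefore no monomial in the multilinear expansion of $\sigma_v$ is changed by both flips of a pair in (4).

By the first kind of pair, each such monomial involves inputs from only one $I_\ell$. It is thus a product of some of $c_{\ell,0},\dots,c_{\ell,k}$. By the second kind, the indices of its factors differ by at most one. So it is $1$, $c_{\ell,i}$, or $c_{\ell,i-1}c_{\ell,i}=w_{p_i}$. □

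### 5.3. Local Structure

**Lemma 5.4.** *A $\pm1$-valued function $f\in L$ has one of the following forms.*

*(0) Up to sign, $f$ is $1$ or a variable.*

*(1) There are a gate $g$ and $s\in g$ such that $f$ is a signed variable of $g\setminus\{s\}$ for one value of $s$, and constant for the other.*

*(2) There are gates $g,g'$ with $g\cap g'=\{s\}$ such that $f$ is a signed variable of $g\setminus\{s\}$ for one value of $s$, and a signed variable of $g'\setminus\{s\}$ for the other. In this case $f$ is a linear combination of the four variables in $g\triangle g'$.*

*Proof:* Write $f=f_0+\sum_\ell f_\ell$, where $f_0$ is a combination of $1$ and the $w_p$, and $f_\ell$ is a combination of the $c_{\ell,i}$. For fixed $w$, the function $f$ is affine in the inputs $c_{\ell,0}$, so it equals $\pm1$ or some $\pm c_{\ell,0}$. Hence the parts $f_0,f_\ell$ take values in $\{0,\pm1\}$, and their supports partition $\Omega$.

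The monomials of one part attain all sign patterns, up to a common sign. So the coefficients of a nonzero part are multiples of $\frac12$ whose absolute values sum to $1$. Such a part is $\pm\eta$ or $\frac12(\pm\eta\pm\eta')$, with monomials $\eta\ne\eta'$.

The first possibility gives (0). Otherwise there are exactly two nonzero parts. They are supported on complementary halves of $\Omega$ and thus have the same product $\eta\eta'$. For $f_0$, this is a product of one or two inputs $w_p$. For $f_\ell$, it is the product of the $w_p$ over an interval of $\ell$. Consequently, the four monomials of $f$ form one of these sets:

- $\{1\}\cup g$ for a gate $g$;
- $g\triangle g'$ for two gates at the same point;
- $g\triangle g'$ for two consecutive gates on a line.

Let $s$ be any variable of $g$ in the first case, and the common variable of $g,g'$ otherwise. Group the monomials into $g\setminus\{s\}$ and the remaining pair. Both pairs have product $s$. So each pair contributes a signed monomial for one value of $s$, and zero for the other. As $f$ never vanishes, (1) or (2) follows. □

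Put $T(f)=\emptyset$, $\{g\}$, or $\{g,g'\}$ in the three cases.

Let $g=\{a,b,c\}$ be a gate on $\ell$ at $p=p_i$, with $a=c_{\ell,i-1}$, $b=w_p$, $c=c_{\ell,i}$. A *$g$-section* is a four-element subset of $\Omega$ obtained by fixing all inputs except $c_{\ell,0}$ and $w_p$. On it, $(a,b,c)$ takes all four values with $abc=1$.

On a $g$-section, the nonconstant variables of the gates preceding $g$ on $\ell$ equal $\pm a$. Those of the gates following $g$ on $\ell$ equal $\pm c$. Those of the gates on other lines through $p$ equal $\pm b$. Gates from different ones of these three groups do not meet, and gates on lines missing $p$ have only constant variables. This proves:

> $(*)$ If two gates other than $g$ meet or coincide, then on a $g$-section all their variables are functions of a single variable of $g$.

Let $f$ be as in Lemma 5.4. If $g\notin T(f)$, then $(*)$ shows that $f$ equals $\pm1$, $\pm a$, $\pm b$ or $\pm c$ on each $g$-section. If $g\in T(f)$, then $f$ is constant on one half of the section and takes both values on the other half. So it takes one value exactly three times.

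Thus $g\in T(f)$ if and only if the product of the four values is $-1$. In particular, $T(f)$ is well defined, and

$$T(\varphi_{uv})=T(\sigma_u)\triangle T(\sigma_v). \tag{5}$$

**Lemma 5.5.** *Let $uv$ be an edge and $U=T(\sigma_u)\cup T(\sigma_v)$. If $U=\emptyset$, then $\sigma_u,\sigma_v$ belong, up to sign, to $\{1\}\cup g$ for one gate $g$. Otherwise $U$ consists of one gate or of two gates that meet, and $\sigma_u,\sigma_v$ are functions of their variables.*

*Proof:* The product of $\sigma_u,\sigma_v,\varphi_{uv}$ is $1$. Three distinct variables with product $1$ must be $c_{\ell,i},c_{\ell,j}$ and some $w_p$, so they form a gate. This settles the case $U=\emptyset$, which is immediate if one of the three functions is constant.

By (5), each gate of $U$ lies in exactly two of the three $T$-sets. Hence $|U|\le3$. If $|U|$ is $1$ or $2$, at least two $T$-sets are nonempty. The corresponding two functions depend only on the variables of the gates in $U$, and so does their product. If $|U|=2$, one $T$-set contains both gates, so they meet.

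If $|U|=3$, all three $T$-sets have two elements. The gates meet pairwise and therefore lie at one point. By Lemma 5.4(2), all three functions are then combinations of variables $c_{\ell,i}$ only. Reversing all inputs $c_{\ell,0}$ reverses their product, a contradiction. □

Call a gate *interior* if all coordinates of its point lie in $\{3,\dots,k-2\}$.

**Lemma 5.6.** *Let $g=\{a,b,c\}$ be interior and let $\Sigma$ be a $g$-section. For $t\in\{1,a,b,c\}$, let $V_t$ be the set of nodes $v$ for which $\sigma_v$ restricts to $t$ or to $-t$ on $\Sigma$.*

*(a) All four sets $V_t$ are nonempty.*

*(b) We have $\delta(V_t)\neq\Delta_\pi(x)$ for all $t$, all $x\in\Sigma$, and all flips $\pi$.*

*(c) If an edge $uv$ joins two of $V_a,V_b,V_c$, then $\sigma_u,\sigma_v$ are, up to sign, two distinct variables of $g$ on all of $\Omega$.*

*Proof:* Let $g$ lie on $\ell$ at $p$. Put $h=c_{\ell,0}$ and let $x\in\Sigma$.

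(a) Choose a line $\ell'\ne\ell$ through $p$. On $\Sigma$, the variables $c_{\ell,0},c_{\ell',k},c_{\ell,k}$ equal $\pm a,\pm b,\pm c$. Let $s=c_{\lambda,j}$ be one of them, say $s=\pm t$ on $\Sigma$. Let $g^*$ be the unique gate containing $s$. It lies at an end point $q$ of $\lambda$.

Choose $\pi\in\{h,w_p\}$ that changes $s$. By Lemma 5.2(a), there is an edge $uv\in\Delta_\pi(x)\cap\Delta_{\mu_{\lambda,j}}(x)$. By Lemma 5.5, the functions $\sigma_u,\sigma_v$ depend only on the variables of two gates that meet or coincide.

One of these gates has a variable changed by $\pi$, so it lies on a line through $p$. One has a variable changed by $\mu_{\lambda,j}$, so it is $g^*$ or lies on a line $\lambda'\ne\lambda$ through $q$. In the latter case, $\lambda'$ misses $p$, and its only point collinear with $p$ is $q$. Both gates then lie at $q$, and the first is $g^*$.

So $g^*$ is always one of the two gates. Since $g$ is interior, it does not meet $g^*$, and neither gate is $g$. By $(*)$, both $\sigma_u$ and $\sigma_v$ are functions of $t$ on $\Sigma$. Their product is not constant there. Hence one end of $uv$ lies in $V_1$ and the other in $V_t$.

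(b) Suppose that $\delta(V_t)=\Delta_\pi(x)$. For each edge $e$ of this cut, $\varphi_e$ is nonconstant on $\Sigma$. Thus

$$\Delta_\pi(x)\subseteq\Delta_h(x)\cup\Delta_{w_p}(x)\cup\Delta_{h+w_p}(x).$$

By Lemma 5.2(a), every flip separated from both $h$ and $w_p$ is separated from $\pi$.

Apply this first to $c_{\lambda,0}$, for a line $\lambda$ missing $p$. It follows that $\pi$ changes no $c_{\lambda,i}$, and hence no $w_q$ with $q\in\lambda$. Every point $q\neq p$ lies on such a line.

Apply it next to $\mu_{\lambda,0}$, for a line $\lambda\ne\ell$ through $p$. This flip is separated from $h$ and $w_p$ because $p$ is not the first point of $\lambda$. So $\pi$ does not change $c_{\lambda,0}$ either.

Therefore $\pi\subseteq\{h,w_p\}$. The set $S_\pi(x)$ then contains zero or two of the four sets $V_1,V_a,V_b,V_c$ and is disjoint from the others. But $S_\pi(x)$ must be $V_t$ or its complement. This contradicts (a).

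(c) The set $U$ of Lemma 5.5 does not contain $g$. If it were nonempty, $(*)$ would make $\sigma_u,\sigma_v$ functions of a single variable on $\Sigma$, which they are not. So they are signed variables of one gate. Again by $(*)$, this gate is $g$. □

### 5.4. Counting Edges

*Proof of Theorem 5.1:* As $F$ is a face, there are weights $J_e$ such that a sign vector $\xi\in\{\pm1\}^V$ maximizes $\sum_{uv\in E}J_{uv}\xi_u\xi_v$ exactly if its cut belongs to $F$.

Fix an interior gate $g=\{a,b,c\}$ and a $g$-section $\Sigma$. By Lemma 5.6(b), reversing the signs $\sigma_v(x)$ on $V_t$ gives a cut outside $F$. Hence

$$\sum_{e\in\delta(V_t)}J_e\varphi_e(x)>0\qquad\text{for all }x\in\Sigma,\ t\in\{1,a,b,c\}. \tag{6}$$

Call an edge $e$ *odd* if $g\in T(\varphi_e)$. Call it *positive* if it is odd and $J_e\sum_{x\in\Sigma}\varphi_e(x)>0$. Call it *direct* if it joins two of $V_a,V_b,V_c$. We show that at least seven edges are positive or direct.

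By (5), an odd edge has exactly one end in the union of the four sets $V_t$. Any other edge $e$ of $\delta(V_t)$ leads to some $V_{t'}$ with $t'\ne t$. For such an edge, $\varphi_e=\pm tt'$ on $\Sigma$, and this sums to zero. Summing (6) over $\Sigma$ therefore shows that each $V_t$ is incident with a positive edge.

Now suppose that no edge joins $V_a$ and $V_b$. Split $\Sigma$ into two halves according to the value of $c$. The edges of $\delta(V_a)$ that are not odd lead to $V_1$ or $V_c$. Their functions are $\pm a$ or $\pm b$, which sum to zero on each half.

The function of an odd edge takes one value three times. So it sums to zero on one half, and its sum on the other half equals its sum on $\Sigma$. Summing (6) over each half thus yields two different positive edges at $V_a$. The same holds for $V_b$, and likewise for any other pair among $V_a,V_b,V_c$ that is not joined.

If all three pairs are joined, we have at least three direct and four positive edges. If exactly two are joined, we have at least two direct and six positive edges. Otherwise each of $V_a,V_b,V_c$ belongs to a pair that is not joined, and we have at least seven positive edges.

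Let $\omega(g,e)$ be the fraction of $g$-sections for which $e$ is positive or direct. We have shown that $\sum_e\omega(g,e)\ge7$ for each interior gate $g$. On the other hand, $\sum_g\omega(g,e)\le1$ for each edge $e$, where $g$ runs over the interior gates:

- If $e$ is direct for some section, Lemma 5.6(c) determines the gate uniquely. It also gives $T(\varphi_e)=\emptyset$, so $e$ is never positive.
- If $e$ is never direct and $|T(\varphi_e)|\le1$, then at most one gate contributes.
- If $T(\varphi_e)=\{g,g'\}$, then $\varphi_e$ has mean zero on $\Omega$ by Lemma 5.4(2). Its sum on each $g$-section is $\pm2$, so each sign occurs for half of these sections. Hence $\omega(g,e)\le\frac12$, and likewise $\omega(g',e)\le\frac12$.

There are $D(k-4)^D$ interior gates, so

$$|E|\ge7D(k-4)^D=7(1-4/k)^Dm.\qquad\square$$

**Corollary 5.7.** *Theorem 4.2 does not hold with any bound $C_0+C_1n+C_2m$, where $C_0,C_1,C_2$ are constants and $C_2<7$.*

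*Proof:* Take $k=D^2$ and let $D\to\infty$. Then $n/m=1/D+1/k\to0$, while $(1-4/k)^D\ge1-4/D\to1$. □

## 6. Operators of Higher Arity

The definition of $P$ extends to operators with more arguments, again with one coordinate per input and per gate. We show that the face property is then lost, whatever the size of the graph. The obstruction uses pairs of vertices with a common midpoint. Similar arguments appear in [7] for stable set polytopes and in [6] for cyclic transversal polytopes.

**Lemma 6.1.** *Let $y,y'$ be distinct vertices of a face $F$ of a cut polytope. Let $Z$ be the set of vertices $v$ of $F$ for which $y+y'-v$ is also a vertex of $F$. Then $\operatorname{conv}Z$ is a face of $F$, isomorphic to the cut polytope of a connected bipartite graph. In particular, $|Z|$ is a power of two.*

*Proof:* After switching, $y=0$ and $y'=\chi(\Delta)$ for a cut $\Delta$. By (2), $Z$ consists of the incidence vectors of all cuts contained in $\Delta$. These span the face given by $x_e=0$ for $e\notin\Delta$. It is the cut polytope of the graph obtained by contracting all edges outside $\Delta$, and this graph is bipartite. □

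**Theorem 6.2.** *Let $f$ be a Boolean operator that depends on at least three arguments. There is an instance, consisting of at most four applications of $f$ to inputs, whose polytope is not isomorphic to a face of any cut polytope.*

*Proof:* We first fix all but three arguments so that $f$ still depends on these three. Write $f$ as a multilinear polynomial. If some monomial is divisible by $x_ix_jx_l$, fix the other arguments so that the coefficient of $x_ix_jx_l$ is nonzero. If $f$ is quadratic and contains both $x_ix_j$ and $x_jx_l$, fix the other arguments arbitrarily.

In the remaining case, $f$ is a sum of functions of disjoint sets of at most two arguments. Two nonconstant summands would produce at least three values, so this case cannot occur.

Fixing inputs defines a face. We may therefore supply the fixed arguments by additional inputs and assume that $f$ is ternary.

Suppose that $R=\operatorname{conv}\{(x,f(x))\mid x\in\{0,1\}^3\}$ is isomorphic to a face of a cut polytope; otherwise we are done. Put $H(x)=f(x)+f(\mathbf1-x)$. By Lemma 6.1, each nonempty level set of $H$ gives the vertex set of a face of $R$, and its size is a power of two.

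The center of that face is $\frac12(1,1,1,H)$. If $H$ took all three values $0,1,2$, the middle center would lie between the other two, and its face would contain all vertices. So $H$ takes at most two values.

Suppose that it takes two. Both level sets then have four elements, and $f$ is constant on one of them. After permuting and complementing coordinates of $R$, we may assume that this set is $\{x_1=x_2\}$ and that $f=0$ on it.

On the other level set, $f$ is $1$, a literal of $x_1$, or a literal of $x_3$. Since $f$ depends on $x_3$, the last case holds. Then $f$ vanishes on a whole square with $x_3$ fixed. The diagonals of this square have a common midpoint, but only one of them lies in the face belonging to $\{x_1=x_2\}$. This is a contradiction.

Hence $H$ is constant, and $H=1$ because $f$ is not constant. In $\pm1$ notation, $f$ is thus an odd function:

$$f=\lambda_1x_1+\lambda_2x_2+\lambda_3x_3+\lambda x_1x_2x_3.$$

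Here $\lambda\neq0$, since a two-valued affine function depends on at most one argument.

Apply $f$ to each of the four triples of four inputs. The resulting polytope is centrally symmetric, has $16$ vertices, and has dimension $8$. If it were isomorphic to a face of a cut polytope, Lemma 6.1 would identify it with the cut polytope of a connected bipartite graph on five nodes. Such a polytope has dimension at most $6$. □

## 7. Conclusion

The polytope of a Boolean optimization problem with binary operators is always isomorphic to a face of a cut polytope, and no operator depending on three or more arguments shares this property. In the worst case, seven edges per operator are sufficient and asymptotically necessary. In particular, the restriction on the operators in [4, Theorem 4.2] can be dropped, but its bound $n+4m$ cannot then be kept.

Our lower bound concerns parity gates. We have not determined whether the constants 3 and 4 for conjunctive gates in Theorem 4.2 are also optimal.
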